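# Exact Thresholds for Repairing Allocations by Single Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restricted allocation problems, where each job has one size and a set of machines that may receive it. The goal is to minimize the largest load (Makespan) or to maximize the smallest load (Max-min). The local search of Jansen and Rohwedder turns any allocation into an approximate one by moving single jobs, without ever pushing a machine across the load bound. It loses factors of 11/6 and 4.

We determine how much such a repair has to lose against the integral optimum. The exact factors are 17/10 for Makespan and 27/10 for Max-min. At these factors every allocation can be repaired with at most one move per job, and the moves are easy to find if an optimal allocation is given. For every fixed rational factor strictly between 1 and the threshold there are deadlocks, and deciding whether a repair exists is PSPACE-complete.

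The same constants measure lexicographic fairness. The lexicographically min-max allocation is a 17/10-approximation for all monotone symmetric norms at once. The leximin allocation is a 27/10-approximation for the sum of the $k$ smallest loads, for all $k$ at once. Both bounds are tight. Our upper bounds are structural: they give neither polynomial-time approximations nor bounds on an integrality gap.

**Keywords and phrases** Local search, restricted assignment, Santa Claus, reconfiguration, leximin, all-norm approximation

## 1 Introduction

We are given jobs $\mathcal J$ and machines $\mathcal M$. Job $j$ has a size $p_j>0$ and must be placed on a machine from a nonempty set $\Gamma(j)$. The load of a machine is the total size of its jobs. The objective Makespan asks for a small maximum load, and the objective Max-min for a large minimum load.

Jansen and Rohwedder [10] treat both objectives with one meta-algorithm, building on [2, 13]. They use it to show that two compact linear programs have integrality gap at most 11/6 and 4. The algorithm proves more than this. It may be started from *any* allocation, it moves *one job at a time*, and it never pushes a machine across the load bound. So whenever an allocation of value $T$ exists, every allocation can be safely repaired to value $11T/6$ or $T/4$, respectively.

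This last statement mentions no linear program, and it is natural to ask for the best constants in it. They are the price of rebalancing a running system by single migrations. They also limit every choice of rules in the meta-algorithm, whichever relaxation is used in its analysis. In this paper, we find both constants. Although the objectives behave differently, one weight function and one family of examples settle both.

The argument also applies when the load bound varies. This yields the exact simultaneous guarantees of the two lexicographically optimal allocations.

**Notation.** We borrow the convention of [10] that in $a\le(\ge)\,b$ the first relation is meant for Makespan and the second for Max-min. Words in parentheses are used in the same way. For a set of jobs or a multiset of numbers $A$, we write $p(A)$ for its total size and $\min A$ for its smallest size. For a function $f$ of the sizes, $f(A)$ is the sum of its values over $A$, and likewise for weights indexed by jobs. We put $x^+=\max\{x,0\}$. A job with only one allowed machine is *private*. An allocation *has value $T$* if all its loads are at most (at least) $T$.

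### 1.1 Valid moves and lexicographic optima

▶ **Definition 1** (Repair). Fix a bound $B>0$. A machine is *good* if its load is at most (at least) $B$, and *bad* otherwise. A *move* reassigns one job to another allowed machine. It is *valid* if the machine that receives (loses) the job is good afterwards. An allocation is *repairable* if some sequence of valid moves makes all machines good.

These are the valid moves of [10], where $B=11T/6$ ($B=T/4$). More generally, we call a simultaneous reassignment of several jobs valid if every machine that receives (loses) a job is good afterwards.

▶ **Definition 2** (Lexicographic optimum). An allocation is *lexicographically optimal* if its load vector, sorted in decreasing (increasing) order, is lexicographically smallest (largest).

For Max-min this is the leximin allocation.

### 1.2 Other related work

The integrality gap of the configuration LP for Max-min has been improved several times since [10], to 3.534 by Haxell and Szabó [8] and to 3.4 by Boehmer and Huang [5]. These results concern the existence of an allocation, not its reachability from a given one.

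If all sizes are equal, a lexicographic optimum is optimal for all the objectives considered below; see [1, 4]. For arbitrary sizes, Azar, Epstein, Richter and Woeginger [3] and Goel and Meyerson [7] compute in polynomial time one allocation that is a 2-approximation for all $\ell_p$-norms and all monotone symmetric norms, respectively.

The work closest to our technique concerns identical machines without restrictions. Chen, Epstein, Kleiman and van Stee [6] show that the price of anarchy for maximizing the minimum load is 17/10; see also Qin [12]. Behind this is a comparison, by a weight function, of sets of total size 17/10 with sets that have size at most 1 after deleting any element. Lemma 7 and the first half of the proof of Lemma 9 are versions of this comparison, and we claim no novelty for the constant there. We prove them in the form we need. What is new is that this comparison exactly governs both objectives under arbitrary restrictions, both for repair and for lexicographic optima.

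### 1.3 Our contribution

▶ **Theorem 3.** *Let $\tau$ be an allocation of value $T>0$ and let $B\ge\frac{17}{10}T$ $(B\le\frac{10}{27}T)$. Start from any allocation and perform valid moves of a job $j$ to $\tau(j)$, in any order, until none is left. After these at most $|\mathcal J|$ moves, all machines are good.*

▶ **Theorem 4.** *Fix a rational $\alpha$ with $1<\alpha<17/10$ $(1<\alpha<27/10)$, and let $B=\alpha T$ $(B=T/\alpha)$.*

1. *For every $k\ge1$ there is an instance with $|\Gamma(j)|\le2$ for all $j$ that has an allocation of value $T$, and another allocation that has a bad machine and admits no valid reassignment of between 1 and $k$ jobs.*
2. *Deciding whether an allocation is repairable is PSPACE-complete, even if an allocation of value $T$ is part of the input.*

Thus no instantiation of the meta-algorithm that works from every starting allocation can beat 17/10 or 27/10. In particular, it cannot reach the ratios 3/2 and 2 of the hardness results quoted in [10].

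▶ **Theorem 5.** *Let $\sigma$ be lexicographically optimal, let $\tau$ be any allocation, and let $1\le k\le|\mathcal M|$.*

- *(Makespan) The sum of the $k$ largest loads in $\sigma$ is at most $17/10$ times that in $\tau$.*
- *(Max-min) The sum of the $k$ smallest loads in $\sigma$ is at least $10/27$ times that in $\tau$.*

*Neither constant can be improved, even if $|\Gamma(j)|\le2$ for all $j$ and the optimal allocation is unique.*

Inequalities between all these partial sums carry over to every nondecreasing symmetric convex (concave) function of the loads [11, Chapter 3]. This gives the following.

▶ **Corollary 6.** *The lexicographic optimum for Makespan is a $17/10$-approximation for all monotone symmetric norms simultaneously. The leximin allocation is a $27/10$-approximation for all nondecreasing, symmetric, concave, positively homogeneous welfare functions simultaneously. These include Nash welfare and all $p$-means with $p\le1$.*

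As an existence statement, the first part improves the factor 2 of [3, 7]. Unlike their allocations, a lexicographic optimum is NP-hard to compute.

## 2 Weight function

Define
$$
f(x):=\begin{cases}
x & \text{if } 0\le x\le 1/5,\\
(10x+1)/15 & \text{if } 1/5\le x\le 1/2,\\
x-1/10 & \text{if } 1/2\le x\le 7/10,\\
3/5 & \text{if } 7/10\le x\le 1,\\
x-2/5 & \text{if } x\ge1.
\end{cases}
$$
This function is nondecreasing and 1-Lipschitz, and $3x/5\le f(x)\le x$. By *sand* of volume $v$ we mean finitely many numbers in $(0,1/5]$ with sum $v$. Adding it to a multiset increases both $p$ and $f$ by $v$.

▶ **Lemma 7.** *Let $A$ be a finite multiset of positive numbers.*

*(a) If $|A|\ge2$ and $p(A)-\min A\le1$, then $f(A)\le6/5$.*

*(b) $f(A)\ge\min\{6/5,\ p(A)-1/2\}$.*

**Proof.** (a) All elements are at most 1. Let $m=\min A$ and $k=|A|-1$. If $k=1$, then $f(A)\le2\cdot3/5$. If $m\le1/5$, then $f(A)\le p(A)\le6/5$. So assume that $m>1/5$ and $k\in\{2,3,4\}$.

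If no element exceeds $1/2$, we use $m\le1/k$ and $k+10/k\le7$ to get
$$f(A)=\frac{10p(A)+k+1}{15}\le\frac{11+k+10/k}{15}\le\frac65 .$$
Otherwise, let $x>1/2$ be the largest element. Then $k\le3$. The other $k$ elements lie in $(1/5,1/2)$ and sum to at most $(1-x)k/(k-1)$. Hence
$$f(A)\le x-\frac1{10}+\frac{10(1-x)k/(k-1)+k}{15}.$$
The right side is $41/30-x/3\le6/5$ for $k=2$, and $11/10$ for $k=3$.

(b) By adding sand, it suffices to show that $p(A)\ge17/10$ implies $f(A)\ge6/5$. An element $x>1$ can be replaced by 1 and sand of volume $x-1$, so assume that all elements are at most 1. If two of them exceed $7/10$, we are done. If none does, then $f(A)\ge\frac45p(A)>6/5$.

In the remaining case, delete the one element above $7/10$, which has weight $3/5$. The rest $A'$ satisfies $p(A')\ge7/10$, and we need $f(A')\ge3/5$. If at most one element of $A'$ exceeds $1/5$, then $f(A')\ge p(A')-1/10\ge3/5$. Otherwise, note that $f(x)\ge2x/3$ on $[0,7/10]$ and $f(x)\ge2x/3+1/15$ on $[1/5,7/10]$. Therefore $f(A')\ge7/15+2/15=3/5$. ◀

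For Max-min we use $g(x):=\min\{f(x),6/5\}$. Both parts of Lemma 7 hold for $g$, and (a) then also holds for $|A|=1$. For Makespan we need the following consequence.

▶ **Lemma 8.** *Let $I\ne\emptyset$ and $O$ be multisets with $p(I)\le1$ and $p(O)\ge7/10+p(I)-\min I$. Then $f(I)\le f(O)$.*

**Proof.** Let $x=\min I+1-p(I)$, so that $x\ge\min I$. Adding $x$ to $I$ gives a multiset as in Lemma 7(a). Adding $x$ to $O$ gives a multiset of total size at least $17/10$. Hence $f(I)+f(x)\le6/5\le f(O)+f(x)$. ◀

## 3 Lower bounds

We first find items that can be partitioned in two ways. Then we build instances for both objectives from them.

### 3.1 Two partitions

▶ **Lemma 9.** *For every rational $0<c<17/10$ there is a finite set of items with rational sizes in $(0,1)$, a partition $H_0,\dots,H_n$ of it, a second partition $A_1,\dots,A_n$, and items $x_r\in H_r\cap A_r$ for $1\le r\le n$, such that*

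1. *$p(H_0)=c$,*
2. *$c<p(H_r)\le c+p_x$ for every $r\ge1$ and every item $x$, and*
3. *$p(A_r)-\min A_r<1$ for every $r\ge 1$.*

**Proof.** Choose $N\in\mathbb N$ such that $\varepsilon=1/(60N)<17/10-c$, and put $\eta_t=2t\varepsilon$. For $0\le t<N$ let $b_t=42\cdot10^{N-1-t}$, and let $S=\sum_tb_t$. For each such $t$, create

- $2b_t$ sets $\{1,\ \frac12-\eta_t-\varepsilon,\ \frac15+\eta_t\}$, and
- $b_t$ sets $\{1,\ \frac12+\eta_t+\varepsilon,\ \frac15-\eta_{t+1}\}$.

We call these $3S$ sets *heavy*. Each has total size $17/10-\varepsilon>c$. Since $1/5-\eta_N=1/6$, the same items can be regrouped into the following *light* sets:

- $3S/2$ sets $\{1,1\}$;
- for each $t<N$, $b_t$ sets with one item $\frac12+\eta_t+\varepsilon$ and two items $\frac12-\eta_t-\varepsilon$;
- for each $t<N-1$, $b_t/5=2b_{t+1}$ sets with one item $\frac15+\eta_{t+1}$ and five items $\frac15-\eta_{t+1}$;
- $b_0/3$ sets of six items $\frac15$, and six sets of seven items $\frac16$.

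Every light set $A$ satisfies $p(A)-\min A\le1$. Using $9S=10b_0-42$, their number is
$$\frac{3S}2+S+\frac{S-42}5+\frac{b_0}3+6=3S-1 .$$

Call a heavy and a light set adjacent if they share an item. Take an inclusion-minimal family of heavy sets that has fewer neighbors than members, and name one member $H_0$. By minimality and Hall's theorem, the other members $H_1,\dots,H_n$ have distinct neighbors $A_1,\dots,A_n$. These are then all the neighbors of the family. Delete all items outside $H_0\cup\dots\cup H_n$, and choose $x_r\in H_r\cap A_r$.

Finally, scale down the items of $H_0$ to total size $c$, and those of every other $H_r$ to a rational total size $c'\in(c,17/10-\varepsilon)$. Property 2 holds if $c'$ is close enough to $c$. The quantity $p(A)-\min A$ does not grow when items are deleted. It strictly decreases when all items shrink, unless it is 0. This gives Property 3. ◀

### 3.2 Layers

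Fix $\alpha$ as in Theorem 4. We describe one *layer* of an instance together with two allocations $\sigma$ and $\tau$. Each job is allowed exactly on $\sigma(j)$ and $\tau(j)$. Some jobs are sent by $\tau$ to the next layer. Private jobs of size 0 are omitted.

**Makespan.** Let $T=1$ and $B=\alpha$, and apply Lemma 9 with $c=\alpha$. A layer has machines $0,\dots,n$, and machine 0 is its *root*.

- Every item other than $x_1,\dots,x_n$ becomes a job. If it lies in $H_r\cap A_s$, then $\sigma$ puts it on machine $r$, and $\tau$ puts it on machine $s$ of the next layer.
- Machine $r\ge1$ has a private job of size $p_{x_r}-\min A_r$.

The root has load $\alpha$ in $\sigma$ and load 0 in $\tau$. Machine $r\ge1$ has load at most $p(A_r)-\min A_r<1$ in $\tau$, and load $p(H_r)-\min A_r\le\alpha$ in $\sigma$. Any job it could receive has size at least $\min A_r$, and so would raise its load to at least $p(H_r)>\alpha$.

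**Max-min.** Let $B=1$ and $T=\alpha$, and apply Lemma 9 with $\alpha-1<c<\min\{\alpha,17/10\}$. A layer has machines $h_0,\dots,h_n$, machines $a_1,\dots,a_n$, and a *root*.

- The private jobs have size $\alpha-c<1$ on $h_r$, size $(1-p(A_r))^+$ on $a_r$, and size 1 on the root.
- An item in $H_r\cap A_s$ becomes a job that $\sigma$ puts on $a_s$ and $\tau$ puts on $h_r$, in the same layer.
- In $\sigma$, machine $h_r$ holds a job $F_r$ of size $\alpha$. The allocation $\tau$ puts $F_0$ on the root, and $F_r$ for $r\ge1$ on machine $a_r$ of the next layer.

In $\sigma$ all loads are at least 1, and the root has load exactly 1. A machine that loses any non-private job drops below 1. In $\tau$ all loads are at least $\alpha$, except on the machines $a_r$ of a layer without predecessor.

For both objectives, view each non-private job as an arc from $\sigma(j)$ to $\tau(j)$. We have seen that a machine is bad if it receives jobs without losing one (loses jobs without receiving one). Following arcs forwards (backwards) therefore proves the following.

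▶ **Fact 10.** *Every nonempty valid reassignment from $\sigma$ contains a directed cycle.*

**Proof of Theorem 4(1).** Arrange $D=k+1$ layers in a ring, and call this instance $R_D$. Here $\tau$ has value $T$, and every directed cycle has at least $D$ arcs. Make one root bad by adding a private job of size 1 to it (by deleting its private job). The allocation $\tau$ still has value $T$, and Fact 10 still holds. ◀

Part 2 of Theorem 4 is proved in Appendix A.

**Proof of tightness in Theorem 5.** Arrange $D$ layers in a row. For Makespan, $\tau$ sends the non-private jobs of the last layer to one extra machine, which has a private job of size $\alpha$. For Max-min, the jobs $F_1,\dots,F_n$ of the last layer become private.

Fact 10 still holds, and there is no directed cycle. So $\sigma$ is the only allocation of value $B$. It is therefore the unique optimum, and lexicographically optimal. Because of the roots, its $D$ largest (smallest) loads sum to $DB$.

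For Makespan, the $D$ largest loads in $\tau$ sum to at most $D+C$, where the load $C$ of the extra machine does not depend on $D$. For Max-min, the $D$ smallest loads in $\tau$ sum to at least $\alpha(D-n)$. In both cases, the ratio is at least $\alpha-o(1)$ as $D\to\infty$, and $\alpha$ can be arbitrarily close to the threshold. ◀

## 4 Proof of the repair thresholds

Given allocations $\sigma$ and $\tau$ and a machine $i$, define its incoming and outgoing jobs by
$$I=\{j:\tau(j)=i\ne\sigma(j)\},\qquad O=\{j:\sigma(j)=i\ne\tau(j)\}.$$
Let $q$ be the total size of the jobs that both allocations put on $i$. The loads of $i$ in $\sigma$ and $\tau$ are
$$\ell=q+p(O),\qquad \ell^*=q+p(I).$$
We write the index $i$ only when summing over machines. For any job weights $z$,
$$\sum_i z(I_i)=\sum_i z(O_i).\tag{1}$$

**Proof of Theorem 3.** Each job moves at most once. Let $\sigma$ be the final allocation.

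*Makespan.* Scale so that $B=17/10$, which gives $\ell^*\le1$ on every machine. If $I\neq\emptyset$, its smallest job cannot move, so $q+p(O)+\min I>17/10$. Since $q\le1-p(I)$, Lemma 8 gives $f(I)\le f(O)$. This is also true if $I=\emptyset$.

On a bad machine, Lemma 7(b), applied to $O$ and sand of volume $q$, gives $f(O)+q\ge6/5$. On the other hand, $f(I)+q\le1$. The inequality is therefore strict on every bad machine, and by (1) there is none.

*Max-min.* Scale so that $B=1$, which gives $\ell^*\ge27/10$ on every machine. If $O\ne\emptyset$, its smallest job cannot move, so $q+p(O)-\min O<1$. Then $g(O)\le6/5$ by Lemma 7(a). Moreover, $q<1$, so $p(I)>17/10$ and $g(I)\ge6/5$ by Lemma 7(b). Hence $g(O)\le g(I)$ on every machine.

On a bad machine we again have $q<1$, so $g(I)\ge6/5$, while $g(O)\le p(O)<1$. By (1) there is no bad machine. ◀

## 5 Lexicographic optima

Let $\sigma$ be lexicographically optimal and $\tau$ arbitrary. We will show for every $T>0$ that
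$$\sum_i\Big(\ell_i-\tfrac{17}{10}T\Big)^+\le\tfrac{17}{10}\sum_i(\ell_i^*-T)^+\qquad\text{(Makespan)},\tag{2}$$
$$\sum_i\Big(T-\tfrac{27}{10}\ell_i\Big)^+\le\sum_i(T-\ell_i^*)^+\qquad\text{(Max-min)}.\tag{3}$$
By continuity they then also hold for $T=0$.

These inequalities imply the bounds of Theorem 5. For any vector $v$ and any $t$, the $k$ largest entries sum to at most $kt+\sum_i(v_i-t)^+$, with equality if $t$ is the $k$-th largest entry. Similarly, the $k$ smallest entries sum to at least $kt-\sum_i(t-v_i)^+$, with equality if $t$ is the $k$-th smallest. It remains to choose $T$ as the $k$-th largest (smallest) load of $\tau$.

To prove (2) and (3), we let the weight of a job depend on how hard it is to move.

### 5.1 Levels

Starting from $\sigma$, move the jobs with $\sigma(j)\neq\tau(j)$ to $\tau(j)$ one by one, without any load bound. The *value* of a move is the resulting load of the machine that receives (loses) the job. Always perform a move of smallest (largest) value.

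The *level* $s_j$ of job $j$ is the largest (smallest) value seen up to and including its own move. For a machine and a number $s$, let $I_s$ and $O_s$ be the jobs of $I$ and $O$ with $s_j\ge(\le)\,s$. The sets $I$ and $O$ still refer to the initial allocation $\sigma$.

▶ **Lemma 11.** *Every machine has the following properties, for every $s$.*

*(Makespan) All jobs in $O$ have level at least $\ell$. If $I_s\ne\emptyset$, then*
$$p(O_s)\ge s-\ell^*+p(I_s)-\min I_s.\tag{4}$$
*(Max-min) All jobs in $I$ have level at most $\ell$. If $O_s\ne\emptyset$, then*
$$p(I_s)\ge\ell^*-s\qquad\text{and}\qquad p(O_s)-\min O_s\le s.\tag{5}$$

**Proof.** The jobs of level less (greater) than $s$ form a prefix of the sequence of moves. After this prefix, every remaining move has value at least (at most) $s$. At that time the machine has load $\ell^*-p(I_s)+p(O_s)$, which is at least $p(O_s)$. Considering the smallest job of $I_s$ (of $O_s$) gives (4) and (5).

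For the first claim under Makespan, take $s=\ell$ and suppose that the prefix moves a job of $O$. After the prefix, every machine that received a job has load less than $s$, and no other load has grown. The machine under consideration has dropped below $s$. So the number of loads that are at least $t$ has not grown for any $t\ge s$, and it has decreased for $t=s$. This contradicts lexicographic optimality.

For Max-min, exchange receiving and losing and reverse all inequalities. ◀

### 5.2 Analysis (Max-min)

Scale so that $T=27/10$. For every job that moves, define
$$
z_j:=\begin{cases}
0&\text{if } s_j>1,\\
g(p_j)&\text{if } 9/10<s_j\le1,\\
\min\{p_j,\ 27/10-s_j\}&\text{if } s_j\le9/10.
\end{cases}
$$
Then $z_j\le p_j$, and $z_j\ge g(p_j)$ whenever $s_j\le1$. Fix a machine and put $d=(27/10-\ell^*)^+$. By (1), inequality (3) follows from
$$z(I)+d-z(O)\ge\tfrac{27}{10}(1-\ell)^+.\tag{6}$$
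Let $\varphi(s)=27/10-s$ for $s\le9/10$, and $\varphi(s)=6/5$ for $9/10<s\le1$.

▶ **Fact 12.** *If $0\le s\le1$ and $p(I_s)\ge\ell^*-s$, then $z(I)+d\ge\varphi(s)$.*

Indeed, we have $p(I_s)+d\ge27/10-s$. If $s\le9/10$, every job of $I_s$ has weight at least $\min\{p_j,27/10-s\}$, and the claim follows. Otherwise $p(I_s)\ge17/10-d$, and Lemma 7(b) gives $z(I)\ge g(I_s)\ge6/5-d$.

**Proof of (6).** We distinguish two cases.

1. **Case: $\ell<1$.** By Lemma 11 we have $I_\ell=I$, and $p(I)=\ell^*-q\ge\ell^*-\ell$. Since $z(O)\le\ell$, Fact 12 shows that the left side of (6) is at least $\varphi(\ell)-\ell$. For $\ell\le9/10$ this is $27/10-2\ell$, which suffices. For $\ell>9/10$ it is $6/5-\ell$, which suffices because $\ell\ge15/17$.

2. **Case: $\ell\ge1$.** We have $z(O)=z(O_1)$, so assume $O_1\ne\emptyset$. Let $s\le1$ be the lowest level in $O$. By (5) and Fact 12, it is enough to show $z(O_1)\le\varphi(s)$. By (5) we also have $p(O_1)-\min O_1\le1$.

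   If $s>9/10$, the claim is Lemma 7(a) for $g$. If $|O_1|=1$, it holds by definition. So let $s\le9/10$ and $|O_1|\ge2$, and note that $\varphi(s)\ge9/5$.

   If all levels in $O_1$ are at most $9/10$, then (5) at level $9/10$ gives $p(O_1)\le9/5$. Otherwise some $j\in O_1$ has $z_j=g(p_j)\le3/5$, since $p_j\le1$. The other jobs of $O_1$ have total size at most 1, so $z(O_1)\le8/5$. ◀

### 5.3 Analysis (Makespan)

Scale so that $T=1$. Let $\tilde f(x)=\min\{x,4/5\}+(x-1)^+$. This function is nondecreasing and 1-Lipschitz, and it satisfies $\max\{f(x),4x/5\}\le\tilde f(x)\le x$. For every job that moves, define
$$
z_j:=\begin{cases}
0&\text{if } s_j<17/10,\\
f(p_j)&\text{if } 17/10\le s_j<9/5,\\
\tilde f(p_j)&\text{if } 9/5\le s_j<2,\\
(2-2/s_j)\,p_j&\text{if } s_j\ge2.
\end{cases}
$$
For a fixed size, the weight is nondecreasing in the level. Fix a machine, and put $e=(\ell^*-1)^+$ and $\Delta=z(O)-z(I)+2e$. By (1), inequality (2) follows from
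$$\Delta\ge\tfrac{20}{17}\big(\ell-\tfrac{17}{10}\big)^+.\tag{7}$$
Let $s$ be the highest level in $I$, with $s=0$ if $I=\emptyset$. We use two facts, whose proofs are given afterwards.

▶ **Fact 13.** *Let $s\ge2$ and $0\le\delta\le2-2/s$. If $z_j\ge\delta p_j$ for all $j\in O$, then $\Delta\ge\delta(\ell-1)$.*

▶ **Fact 14.** *If $s<2$, then $\Delta\ge0$.*

**Proof of (7).** Fact 14 and Fact 13 with $\delta=0$ give $\Delta\ge0$. So assume $\ell>17/10$, and recall that all jobs in $O$ have level at least $\ell$.

1. **Case: $s<2$ and $\ell<2$.** Here $z(I)\le p(I)\le1+e-q$, so $\Delta\ge z(O)+q-1$. If $\ell<9/5$, Lemma 7(b) gives $\Delta\ge1/5$, while the right side of (7) is below $2/17$. If $\ell\ge9/5$, then $\Delta\ge\frac45\ell-1\ge\frac{11}{25}$, while the right side is below $6/17$.

2. **Case: $s\ge2$ or $\ell\ge2$.** Let $\delta=3/5$ if $\ell<2$, and $\delta=2-2/\ell$ otherwise. Then $z_j\ge\delta p_j$ for all $j\in O$. We claim that $\Delta\ge\delta(\ell-1)$.

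   If $s\ge2$ and $s\ge\ell$, this is Fact 13. Otherwise $\ell\ge2$ and $s\le\ell$, so $z(I)\le\delta p(I)$. As $\delta\le2$, we get $\Delta\ge\delta(\ell-\ell^*)+2e\ge\delta(\ell-1)$.

   It remains to check that $\delta(\ell-1)\ge\frac{20}{17}\ell-2$. For $\ell<2$ this is equivalent to $\ell\le17/7$. For $\ell\ge2$ it is equivalent to $\frac{14}{17}\ell+\frac2\ell\ge2$, which follows from the AM-GM inequality. ◀

**Proof of Fact 13.** Let $\theta=2-2/s\in[1,2)$. We have $z(I)\le\theta p(I)$ and $z(O)\ge\delta p(O)+(\theta-\delta)p(O_s)$. By (4), $p(O_s)\ge(s-\ell^*)^+$. Substituting $p(O)=\ell-q$ and $p(I)=\ell^*-q$, and dropping the term $(\theta-\delta)q\ge0$, gives
$$\Delta\ge\delta\ell+(\theta-\delta)(s-\ell^*)^+-\theta\ell^*+2(\ell^*-1)^+ .$$
As a function of $\ell^*$, the right side decreases up to 1, is linear on $[1,s]$, and increases after $s$. At $\ell^*=s$ it equals $\delta\ell$. At $\ell^*=1$ it is at least $\delta\ell+(\theta-\delta)-\theta=\delta(\ell-1)$. ◀

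**Proof of Fact 14.** If $s<17/10$, then $z(I)=0$. Assume $s\ge17/10$.

We first reduce to the situation without excess. Let $I'$ arise from $I_{17/10}$ by scaling all sizes by the same factor, so that their total becomes $y=\min\{1,p(I_{17/10})\}$. The levels are kept. This removes total size at most $e$. Since $f$ and $\tilde f$ are 1-Lipschitz, $z(I')\ge z(I)-e$.

Let $O'$ consist of $O_{17/10}$ and sand of volume $e$ at level $9/5$, so that $z(O')=z(O)+e$. It suffices to show $z(I')\le z(O')$. From (4) at level $17/10$ and $\ell^*\le1+e$ we obtain
$$p(O')\ge7/10+y-\min I'.\tag{8}$$
If $s<9/5$, Lemma 8 gives $z(I')=f(I')\le f(O')\le z(O')$.

Now let $s\ge9/5$, and call an element of $O'$ *high* if its level is at least $9/5$. By (4) at level $9/5$, the high elements have total size at least $4/5$. Hence $z(O')\ge4/5$. This settles the cases $y\le4/5$ and $|I'|=1$, since then $z(I')\le4/5$.

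Otherwise $\min I'\le y/2$, and (8) gives $p(O')\ge7/10+y/2\ge y+1/5$. We show that $z(O')\ge y$, which suffices because $z(I')\le y$.

1. **Case: no high element exceeds $4/5$.** Then the high elements weigh at least their size, and all others weigh at least $3/5$ of it. Thus
$$z(O')\ge\tfrac35\big(y+\tfrac15\big)+\tfrac25\cdot\tfrac45=\tfrac35y+\tfrac{11}{25}\ge y .$$

2. **Case: a high element has size $x>4/5$.** Its weight is at least $4/5+(x-1)^+$. The other elements have total size at least $u:=y-4/5-(x-1)^+$, and $u\le1/5$. Since $f(t)\ge\min\{t,1/5\}$ for all $t$, their weight is at least $u$. The two bounds add up to $y$. ◀

## A PSPACE-completeness below the thresholds

We reduce from nondeterministic constraint logic. The input is a simple cubic graph in which the edge weights at each vertex are $(1,1,2)$ or $(2,2,2)$, together with a legal orientation and an edge $e$ directed from $u$ to $v$. An orientation is *legal* if every vertex has incoming weight at least 2. Hearn and Demaine [9, Theorems 5 and 12 of the arXiv version] show that it is PSPACE-complete to decide whether $e$ can eventually be reversed by reversing single edges, keeping all orientations legal.

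**Proof of Theorem 4(2).** A repair can be guessed move by move in polynomial space, so the problem is in PSPACE by Savitch's theorem.

For hardness, we first simulate the graph. We then attach copies of the ring $R_2$ from Section 3.2, without the bad root, to supply an allocation of value $T$. This ring has constant size for fixed $\alpha$. Each copy starts in its allocation $\sigma$, where all machines are good and no move is valid.

*Makespan* ($T=1$, $B=\alpha$). Vertices become machines. An edge of weight $w$ becomes a job of size $w/4$ that is allowed on both endpoints and placed on its tail. A vertex of total incident weight $W\in\{4,6\}$ also gets two private jobs of equal size, with total $\alpha-(W-2)/4$. It is then good exactly when its incoming weight is at least 2.

Replace the job of $e$ by two jobs of the same size. One is private to $u$. The other is allowed on $v$ and on a new machine $i_0$, and starts on $i_0$. Machine $i_0$ also has two private jobs of size $\alpha/2$. It is the only bad machine, and it becomes good exactly when this job moves to $v$. Until then, valid moves correspond exactly to legal reversals, with that move standing for the reversal of $e$.

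All jobs so far have size at most 1. Give each of them its own copy of $R_2$, and additionally allow it on a root of that copy. The root has load $\alpha$, so this option is never valid, and no job of a copy ever moves. Placing every job on its root and using $\tau$ in all copies gives an allocation of value 1.

*Max-min* ($B=1$, $T=\alpha$). Vertices again become machines. An edge of weight $w$ becomes a job of size $w/2$ that is allowed on both endpoints and placed on its head. The job of $e$ is instead allowed on $v$ and on a new machine $i_0$, which has private load $1-p_e$. Again $i_0$ is the only bad machine, and it can be made good exactly when $e$ can be reversed.

Give each of these machines its own copy of $R_2$. Delete one root of the copy together with its private job, and let the machine take its place as the second allowed machine of $F_0$. No job can enter a copy, so no job of a copy ever moves. Using $\tau$ in all copies gives every machine load at least $\alpha$.

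For both objectives, the starting allocation is repairable if and only if $e$ can be reversed, and we have constructed an allocation of value $T$. ◀
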